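# Fair Ad Auctions When Campaigns Come and Go

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ad platform can prevent skewed delivery by bounding the share of each demographic group in each campaign's audience. Celis, Mehrotra and Vishnoi characterized the revenue-optimal auction under such constraints for a fixed set of advertisers. They left open the case in which campaigns start and finish at different times. We determine the best competitive ratio for this problem, up to constant factors, as a function of the number $m$ of user types.

In our model, users are i.i.d. and campaigns arrive and leave adversarially. Values are drawn independently from finite-support distributions that are revealed on arrival. Each campaign's constraints must hold in expectation over its lifetime. The benchmark is the best fair mechanism that knows all campaigns in advance.

If end dates are not announced, the optimal ratio is $\Theta(\log m)$, and re-solving the static auction attains it. With at most two groups per campaign and any number of types, the optimal ratio is exactly $3$. If each campaign announces its end date when it starts, the optimal ratio drops to $\Theta(\log\log m)$. The upper bounds use truthful mechanisms and do not depend on the number of campaigns, the horizon or the range of values. The lower bounds lose only a constant factor if the constraints may be violated by a constant factor.

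## 1 Introduction

The audience of an online ad is decided by auctions, so it depends on what other advertisers bid. A job ad that bids equally for men and women can reach mostly men because retailers outbid it for women [16]. Celis, Mehrotra and Vishnoi [7] proposed removing this effect inside the auction. They bound the share of each user type in each advertiser's audience. They then show that the optimal auction is Myerson's, with a shift added to the virtual value of each advertiser on each type.

Their shifts are computed for a fixed set of advertisers. On a real platform, a campaign's competitors change while it runs, and its audience is judged over its whole lifetime. They list this among the problems that their framework leaves open.

A small example shows what changes. There are two rounds, and each user is equally likely to be a man or a woman. A job campaign runs in both rounds, values every user at $1$, and must reach men and women equally. In round one, a retailer values women at $2$. In round two, another retailer values men at $2$. An auction that is fair within each round earns at most $2$ in total. A platform that knows the future earns $3$, by showing the job ad to men first and to women afterwards.

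An online platform that tries this takes on a debt. Once it has shown the ad to men, it must show it to women, however valuable women become. With many types and overlapping campaigns of different lengths, such debts accumulate on every time scale. How much revenue must a fair platform lose because it does not know the future?

### Our Contributions

We answer this question for i.i.d. users, independent values with known finite-support distributions, and fairness in expectation. The answer depends sharply on whether campaigns announce their end dates.

| End dates | Class of instances | Lower bound | Upper bound |
|---|---|---|---|
| Announced | at most $m$ types | $(1-o(1))\log_2\log_2 m$ | $O(\log\log m)$ |
| Unannounced | at most $m$ types | $\lfloor\log_2(m+1)\rfloor$ | $(2+o(1))\ln m$ |
| Unannounced | at most $k$ groups per campaign | $1+\lfloor\log_2k\rfloor$ | $(2+o(1))\ln k$ |
| Unannounced | at most $2$ groups per campaign | $3$ | $3$ |

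Our main result is the first row (Theorems 4.1 and 4.2). The mechanism books fair bundles of impressions ahead of delivery. It prices its debts with one queue for every type, time scale and revenue scale. These prices can rise quickly but can only fall slowly, and this property yields the doubly logarithmic bound. The hidden constant is large, so the result is an asymptotic one.

The other rows (Theorems 4.3 and 4.4) show that without end dates, re-solving the static problem is optimal up to a constant factor, and exactly optimal for two groups.

The difference matters most for intersectional constraints. With $d$ binary attributes there are $m=2^d$ types. The worst-case loss is then $\Theta(d)$ without end dates and $\Theta(\log d)$ with them. To our knowledge, no competitive ratio was previously known for either version of the problem.

## 2 Our Model

### 2.1 Preliminaries

There are $T$ rounds. In each round one user arrives, and the platform observes the user's type. The type is $j\in[m]$ with probability $\pi_j>0$, independently across rounds. An *interval* is a set of consecutive rounds.

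Campaign $i$ is active during an interval $I_i\subseteq[T]$, called its *window*. Let $A_t$ be the set of campaigns active in round $t$. For a user of type $j$, campaign $i$ draws a private value from a distribution $\mathcal P_{ij}$ with finite support in $\mathbb R_{\ge0}$. Given the types, values are independent across campaigns and rounds. Bids are elements of the support.

An auction is *truthful* if bidding one's value is a dominant strategy and gives nonnegative utility. A *mechanism* sells one slot per round through a truthful auction among $A_t$. The auction may depend on the user's type, on the past and on random coins.

We use Myerson's theorem [18] in its form for finite supports [11].

**Fact 2.1.** *For each $\mathcal P_{ij}$ there is a nondecreasing function $\phi_{ij}$, the ironed virtual value, with the following properties on users of type $j$.*

*(a) In a truthful auction with allocation rule $x$, the expected payment of $i$ is at most $\mathbb E[\phi_{ij}(v_i)x_i(v)]$.*

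*(b) Suppose each $x_i$ is nondecreasing in $v_i$ and depends on $v_i$ only through $\phi_{ij}(v_i)$. Then some payment rule makes $x$ truthful and attains equality in (a).*

### 2.2 Fairness Constraints

Campaign $i$ has at most $k$ disjoint nonempty *groups* $G_{ig}\subseteq[m]$, with bounds $0\le\ell_{ig}\le u_{ig}\le1$. The union of its groups is its *audience*. Let $K_i$ be the cone of vectors $q\in\mathbb R^m_{\ge0}$ that vanish outside the audience and satisfy
$$\ell_{ig}\|q\|_1\le\sum_{j\in G_{ig}}q_j\le u_{ig}\|q\|_1\qquad\text{for all }g.$$

The *coverage* $q_{ij}(t)$ is the probability that the user in round $t$ has type $j$ and campaign $i$ wins. A mechanism is *fair* if $\sum_tq_i(t)\in K_i$ for every $i$.

Our lower bounds apply to a weaker requirement. For $\gamma\ge1$, a mechanism is *$\gamma$-fair* if each $\sum_tq_i(t)$ vanishes outside the audience and gives each group a share of at least $\ell_{ig}/\gamma$.

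### 2.3 Discussion of Fairness Constraints

When every group is a single type, these are the constraints of [7], with upper bound zero outside the audience. All our lower bounds use only this case. Larger groups let a type record non-sensitive information too. For example, types may describe location, interests and gender, while the constraints involve only $k=2$ genders.

As in [7], the constraints concern expected counts. Our two mechanisms choose each round's auction without looking at past bids or users. A bid therefore affects only its own round. Realized counts are sums of independent indicators and obey the usual Chernoff bounds.

### 2.4 Optimization Problem

Let $\mathrm{OPT}$ be the supremum of the expected revenue over fair mechanisms that know all campaigns in advance.

An *online* mechanism knows $T$ and $\pi$. It learns the distributions and constraints of campaign $i$ at the start of the first round of $I_i$. With *announced* end dates, it also learns $I_i$ then. With *unannounced* end dates, it learns that $i$ has ended only after the last round of $I_i$.

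An online mechanism is fair (or $\gamma$-fair) if it is so on every instance. It is *$\rho$-competitive* if its expected revenue is always at least $\mathrm{OPT}/\rho$.

We also need the static problem. Let $\Omega$ be the finite set of outcomes $\omega=(j,v)$, where $v$ lists a value for every campaign. The values of inactive campaigns are drawn but ignored. Let $\mu(\omega)>0$ be the probability of $\omega$, and let $\phi_i(\omega)=\phi_{ij}(v_i)$. Let $\widehat K_i$ be the cone of vectors $y\in\mathbb R^\Omega_{\ge0}$ with $(\sum_vy(j,v))_j\in K_i$.

**(Static fair advertising problem).**
$$V_t:=\max\Big\{\sum_{i\in A_t}\langle\phi_i,y_i\rangle\ :\ y_i\in\widehat K_i,\ \ \sum_{i\in A_t}y_i\le\mu\Big\}.\tag{1}$$

## 3 Other Related Work

The closest work is [7]. Several papers study how a single advertiser can bid for a proportional audience [13, 17, 19]. Chawla and Jagadeesan [9] design individually fair auctions, which involve no constraint across time.

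Online allocation with long-term constraints admits sublinear regret on stochastic inputs, and a fraction of the optimum on adversarial ones [5]. For general constraints, Chiefari et al. [10] obtain the fraction $\varrho/(1+\varrho)$, where $\varrho$ is a strict feasibility margin, with additive loss and constraint violation $\widetilde O(\sqrt T)$. Prescribed audience shares have margin zero. Our bounds need no margin, because they use the fact that traffic is stationary even though the campaigns are adversarial. Balseiro, Kroer and Kumar [4] study an unknown common horizon under budget constraints.

Our proofs adapt several known ideas.

- Exponential congestion prices go back to Awerbuch, Azar and Plotkin [3], whose routing guarantee is logarithmic in the network size and the longest duration. Virtual queues are standard in network optimization [20].
- The delivery step follows resource augmentation arguments for deadline scheduling [21]. Lemma 5.1 is the sequential offer technique of [8, 1].
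- The dual problem behind Theorem 4.3 resembles online covering with sparse rows [2, 6, 14]. Kesselheim et al. [15] analyze online set cover with a truncated form of Doob's maximal inequality. We use the Hardy–Littlewood covering lemma in a similar role.
- Lemma 6.7 is a special case of an inequality of Embrechts, Liu and Wang [12]. The infimum in Theorem 4.3 also appears in work on merging $p$-values [22].

## 4 Theoretical Results

All statements refer to the model of Section 2. For $m\ge2$, put
$$L:=\ln(1+m^3),\qquad\Gamma:=12\big(1+2\ln(12L)\big).$$

**Theorem 4.1 (A mechanism for announced end dates).** *With announced end dates and $m\ge2$ types, Algorithm 1 is a fair online mechanism with competitive ratio at most $5040\,\Gamma=O(\log\log m)$.*

To bound $\mathrm{OPT}$ by duality, we must charge each campaign one price vector for its whole window. The algorithm produces prices that change over time. We show that any price level it reaches persists, up to a constant factor and a small additive term, for an $\Omega(1/\log m)$ fraction of the window. A maximal inequality then extends these prices to whole windows. The cost is the logarithm of the reciprocal of that fraction.

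**Theorem 4.2 (Lower bound for announced end dates).** *Let $h\ge2$ be an integer and $m\ge2^{h(2^h+1)}$. On instances with at most $m$ types, no $\gamma$-fair online mechanism has ratio below $(h-1)/\gamma$, even with announced end dates. In particular, the ratio is at least $(1-o(1))\gamma^{-1}\log_2\log_2m$.*

For unannounced end dates, let **Re-solve** be the mechanism that runs an optimal auction for (1) in each round. Lemma 6.6 shows that this auction exists.

**Theorem 4.3 (Re-solving).** *Suppose every campaign has at most $k$ groups. Then Re-solve is fair, uses no end dates, and is $\rho(k)$-competitive, where*
$$\rho(k):=2\inf_{r>0}\Big(1+\frac kr\Big)\ln(1+r)-1.$$

Letting $r\to0$ gives $\rho(k)\le2k-1$, so $\rho(2)\le3$. Taking $r=k\ln k$ gives $\rho(k)\le2\ln k+2\ln\ln k+O(1)$. One may always take $k=m$.

**Theorem 4.4 (Lower bounds for unannounced end dates).** *With unannounced end dates, every $\gamma$-fair online mechanism has competitive ratio at least*

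*(a) $3/\gamma$ on instances with two groups per campaign and any number of types;*

*(b) $(1+\lfloor\log_2k\rfloor)/\gamma$ on instances with at most $k$ groups per campaign and at most $2k-1$ types.*

## 5 Our Algorithm

This section describes the mechanism for announced end dates.

### 5.1 Rates and Revenue Curves

The *rate* $z_{ij}$ is the probability that campaign $i$ wins, given that the user has type $j$. Define
$$R_{ij}(z):=\max\{\mathbb E[\phi_{ij}(v)x(v)]:0\le x\le1,\ \mathbb E[x(v)]=z\},\qquad R_i(z_i):=\sum_j\pi_jR_{ij}(z_{ij}),$$
where $v\sim\mathcal P_{ij}$. Each $R_{ij}$ is concave and piecewise linear on $[0,1]$, with $R_{ij}(0)=0$. The maximum is attained by a nondecreasing function of $\phi_{ij}(v)$. By Fact 2.1, it is therefore the revenue of a truthful single-bidder auction.

**Lemma 5.1 (From rates to an auction).** *Suppose $z_{ij}\ge0$ and $\sum_iz_{ij}\le1$ for every $j$. Then some truthful auction has rates $z_{ij}/2$ and revenue $\frac12\sum_iR_i(z_i)$.*

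*Proof.* Given type $j$, visit the campaigns in a fixed order. Inductively, the slot is unsold on reaching $i$ with probability $1-\frac12\sum_{i'<i}z_{i'j}\ge\frac12$. If it is unsold, toss a coin whose bias makes the overall probability of approaching $i$ exactly $\frac12$. Whether $i$ is approached does not depend on its bid. If it is approached, run the single-bidder auction that attains $R_{ij}(z_{ij})$. ∎

The fair rate vectors form the polytope $X_i:=\{z\in[0,1]^m:(\pi_jz_j)_j\in K_i\}$, which contains $0$. Define
$$W_t:=\max\Big\{\sum_{i\in A_t}R_i(z_i)\ :\ z_i\in X_i,\ \ \sum_{i\in A_t}z_{ij}\le1\ \text{ for all }j\Big\},\tag{2}$$
and let $z^\circ(t)$ be a maximizer. We discard campaigns with $\max_{X_i}R_i=0$. Then $W_t>0$ whenever a remaining campaign is active. For $c\in\mathbb Z$, let
$$E_c:=\{t:m^c\le W_t<m^{c+1}\}.$$

### 5.2 The Three Phases of a Campaign

Let $n_i:=\lceil|I_i|/3\rceil$, and call $h(i):=\lfloor\log_2n_i\rfloor$ the *scale* of $i$. We use three intervals $O_i,B_i,D_i$, each of length $n_i$. The first starts when $I_i$ starts. Each of the others starts in the last round of the previous one. Since $3n_i-2\le|I_i|\le3n_i$, all three lie in $I_i$.

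**Observation.** Suppose $|O_i\cap E_c|\ge n_i/6$ for some $c$. Then $i$ is *admitted* to *class* $c$, taking the smallest such $c$. Otherwise $i$ is *rejected*, and it is served only through $z^\circ$.

**Booking.** Each class $c$ runs its own process, and we omit $c$ from the notation. The process keeps a queue $Q_{hj}$, initially zero, for each type $j$ and each $h\in\{0,\dots,\lfloor\log_2T\rfloor\}$. Define the convex, continuously differentiable penalty
$$\Phi_h(Q):=\int_0^{\max(Q,0)}m^{c-1}\big(e^{Lx/2^h}-1\big)\,dx.$$
In round $t$, the process books $z_i(t)\in X_i$ for each class-$c$ campaign with $t\in B_i$. The bookings solve
$$\max\ \sum_iR_i(z_i)-\sum_{h,j}\Phi_h\big(Q_{hj}(t-1)+a_{hj}-1\big)\qquad\text{subject to }\sum_i\|z_i\|_1\le m,\tag{3}$$
where $a_{hj}:=\sum_{i:h(i)\le h}z_{ij}$. Writing $a_{hj}(t)$ for its value at the optimum, the process sets
$$Q_{hj}(t):=\max\{Q_{hj}(t-1)+a_{hj}(t)-1,\ 0\}.\tag{4}$$
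The queues also drain in rounds when nobody books. A single round may book up to $m$ times the supply of one type.

**Delivery.** Let $Z_i:=\sum_{t\in B_i}z_i(t)$ and $\bar z_i:=Z_i/n_i$. On type $j$, campaign $i$ has *quota* $Z_{ij}/1260$ and *cap* $\bar z_{ij}/630$.

In round $t$, each type has capacity $1$. Go through the admitted campaigns with $t\in D_i$, shortest window first, breaking ties by a fixed order. Give $i$ the rate $d_{ij}(t)$ equal to the minimum of its cap, its remaining quota and the remaining capacity. All other $d_{ij}(t)$ are zero.

> **Algorithm 1.** In each round $t$:
>
> 1. Solve (2) to obtain $W_t$ and $z^\circ(t)$.
> 2. Admit or reject the campaigns whose observation phase ends in round $t$.
> 3. For each nonempty class, solve (3) and update the queues by (4).
> 4. Compute the delivery rates $d(t)$.
> 5. Run the auction of Lemma 5.1 with input $\frac12(z^\circ(t)+d(t))$.

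## 6 Proofs

### 6.1 A Maximal Inequality

Let $f:[T]\to\mathbb R_{\ge0}$, let $I$ be an interval, and let $\lambda\in(0,1]$. Write $\mathrm{top}_\lambda(f;I)$ for the $\lceil\lambda|I|\rceil$-th largest value of $f$ on $I$. Thus $\mathrm{top}_\lambda(f;I)\ge b$ exactly when $f\ge b$ in at least $\lambda|I|$ rounds of $I$. Define
$$M_\lambda f(t):=\max_{I\ni t}\mathrm{top}_\lambda(f;I).$$

**Lemma 6.1 (Covering).** *(a) Let $E\subseteq[T]$. Any union of intervals $I$ that each satisfy $|I\cap E|\ge\lambda|I|$ has size at most $(2/\lambda-1)|E|$.*

*(b) $\sum_tM_\lambda f(t)\le(2/\lambda-1)\sum_tf(t)$.*

*Proof.* Take a minimal subfamily with the same union. Each round lies in at most two of its intervals. Each interval satisfies $|I\setminus E|\le(1/\lambda-1)|I\cap E|$. So the union has at most $2(1/\lambda-1)|E|$ rounds outside $E$, which proves (a).

Applying (a) to $E=\{f\ge b\}$ gives $|\{M_\lambda f\ge b\}|\le(2/\lambda-1)|\{f\ge b\}|$. Integrating over $b>0$ proves (b). ∎

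### 6.2 Proof of Theorem 4.1

**Supporting Lemmas.** Let $W:=\sum_tW_t$. Let $\mathrm{Book}_c$ be the sum of $R_i(z_i(t))$ over class-$c$ campaigns $i$ and rounds $t\in B_i$. Put $\mathrm{Book}:=\sum_c\mathrm{Book}_c$.

**Lemma 6.2 (Every quota is filled).** *For every admitted campaign $i$ and every type $j$, $\sum_td_{ij}(t)=Z_{ij}/1260$.*

**Lemma 6.3 (The bookings bound the optimum).** $\mathrm{OPT}\le96\,W+\Gamma\cdot\mathrm{Book}$.

*Proof of Theorem 4.1.* Both $z^\circ(t)$ and $d(t)$ respect the unit capacities, so Lemma 5.1 applies. By Lemma 6.2, the rates of campaign $i$ sum over time to
$$\tfrac14\sum_tz_i^\circ(t)+\tfrac1{5040}Z_i,$$
where $Z_i=0$ for a rejected campaign. This is a nonnegative combination of points of $X_i$. Hence the mechanism is fair.

Since $d_{ij}(t)\le\bar z_{ij}$, concavity gives $R_{ij}(d_{ij}(t))\ge(d_{ij}(t)/\bar z_{ij})R_{ij}(\bar z_{ij})$ whenever $\bar z_{ij}>0$. Summing and using concavity again,
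$$\sum_tR_i(d_i(t))\ge\frac{n_i}{1260}R_i(\bar z_i)\ge\frac1{1260}\sum_{t\in B_i}R_i(z_i(t)).$$
The revenue is therefore
$$\frac12\sum_{t,i}R_i\Big(\frac{z_i^\circ(t)+d_i(t)}2\Big)\ge\frac W4+\frac{\mathrm{Book}}{5040}\ge\frac{\mathrm{OPT}}{5040\,\Gamma},$$
where the last step uses Lemma 6.3. ∎

#### 6.2.1 Properties of the Booking Process

For $p\in\mathbb R^m_{\ge0}$, define the *surplus*
$$s_i(p):=\max_{z\in X_i}\big(R_i(z)-\langle p,z\rangle\big).$$
It is nonnegative and convex in $p$. Fix a class $c$ and define the prices
$$\nu_{hj}(t):=m^{c-1}\big(e^{LQ_{hj}(t)/2^h}-1\big),\qquad\psi_{hj}(t):=\sum_{h'\ge h}\nu_{h'j}(t).$$
Note that $0\le\psi_{hj}(t)\le\psi_{0j}(t)$.

**Lemma 6.4.** *(a) There are numbers $\theta(t)\ge0$ such that*
$$\mathrm{Book}_c\ge\sum_{i\text{ in class }c}\ \sum_{t\in B_i}s_i\big(\psi_{h(i)}(t)+\theta(t)\mathbf 1\big)+\sum_t\|\psi_0(t)\|_1+m\sum_t\theta(t).$$

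*(b) $Q_{hj}(t)\le2^h$ for all $h,j,t$.*

*(c) If $t,t'\in[T]$ and $0\le t'-t\le2^h/(2L)$, then $\psi_{hj}(t)\le2\psi_{hj}(t')+2m^{c-1}$.*

*Proof.* (a) At the optimum of (3), the derivative of the total penalty with respect to $z_{ij}$ is $\psi_{h(i),j}(t)$. The optimum remains optimal when the penalty is replaced by its linearization there. Let $\theta(t)$ be the multiplier of the constraint $\sum_i\|z_i\|_1\le m$. Then $z_i(t)$ attains the surplus at the price $\psi_{h(i)}(t)+\theta(t)\mathbf 1$. By complementary slackness, the value booked in round $t$ is
$$b(t):=\sum_iR_i(z_i(t))=\sum_is_i\big(\psi_{h(i)}(t)+\theta(t)\mathbf 1\big)+\sum_{h,j}\nu_{hj}(t)a_{hj}(t)+m\theta(t).\tag{5}$$
Convexity of $\Phi_h$ and (4) give
$$\nu_{hj}(t)\big(a_{hj}(t)-1\big)\ge\Phi_h(Q_{hj}(t))-\Phi_h(Q_{hj}(t-1)).$$
The right side telescopes to a nonnegative number. Hence $\sum_t\nu_{hj}(t)a_{hj}(t)\ge\sum_t\nu_{hj}(t)$, and summing (5) over $t$ proves (a).

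(b) We first show that $b(t)\le m^{c+2}$. Among the class-$c$ campaigns booking in round $t$, take one that started last. Choose a round $t_0\in E_c$ in its observation phase. Then $t_0\le t$, so all these campaigns are active in round $t_0$. The vectors $z_i(t)/m$ are feasible for (2) in that round. By concavity, $b(t)/m\le W_{t_0}<m^{c+1}$.

Now suppose $Q_{hj}$ increases in round $t$. Then $a_{hj}(t)>1$. All terms on the right of (5) are nonnegative, so $\nu_{hj}(t)\le m^{c+2}$. This means $e^{LQ_{hj}(t)/2^h}\le1+m^3$, that is, $Q_{hj}(t)\le2^h$. Induction on $t$ proves (b).

(c) A queue falls by at most $1$ per round. For $h'\ge h$, put $\delta:=2^{h-h'-1}$, so that $L(t'-t)/2^{h'}\le\delta\le\frac12$. Then
$$\nu_{h'j}(t')+m^{c-1}\ge(1-\delta)\big(\nu_{h'j}(t)+m^{c-1}\big).$$
Hence $\nu_{h'j}(t')\ge\frac12\nu_{h'j}(t)-2^{h-h'-1}m^{c-1}$. Summing over $h'\ge h$ proves (c). ∎

The additive errors in (c) form a geometric series. This is why the ratio does not depend on the number of time scales.

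#### 6.2.2 Proof of Lemma 6.2

We first claim that for every interval $J$ and type $j$,
$$\sum_{i\text{ admitted}:\ I_i\subseteq J}Z_{ij}\le70|J|.\tag{6}$$

Fix a class $c$, and let $U$ be the union of the class-$c$ windows contained in $J$. Each of them satisfies $|I_i\cap E_c|\ge n_i/6\ge|I_i|/18$. Lemma 6.1(a) gives $|U|\le35|E_c\cap J|$.

Let $J'$ be a maximal interval of $U$. Let $h$ be the largest scale of a class-$c$ campaign whose window lies in $J'$, so that $2^h\le|J'|$. By (4) and Lemma 6.4(b), the class-$c$ campaigns with windows in $J'$ book at most
$$\sum_{t\in J'}a_{hj}(t)\le|J'|+2^h\le2|J'|$$
on type $j$. So class $c$ contributes at most $70|E_c\cap J|$ to (6). The sets $E_c$ are disjoint, which proves the claim.

Now suppose the quota of $i$ on type $j$ is not filled. The quota equals $n_i/2$ times the cap, so $i$ received its cap in fewer than $n_i/2$ rounds. In every other round of $D_i$, campaign $i$ and those ahead of it used the full capacity. Together they therefore received more than $n_i/2$.

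All these campaigns have windows that meet $I_i$ and are no longer than $I_i$. So their windows lie in one interval of length at most $3|I_i|\le9n_i$. By (6), their quotas sum to at most $70\cdot9n_i/1260=n_i/2$. This is a contradiction. ∎

#### 6.2.3 Proof of Lemma 6.3

**Weak duality.** For any vectors $P_i\in\mathbb R^m_{\ge0}$,
$$\mathrm{OPT}\le\sum_i|I_i|\,s_i(P_i)+\sum_{t,j}\max_{i\in A_t}P_{ij},\tag{7}$$
where an empty maximum is zero.

To see this, take a fair mechanism with rates $\zeta_{ij}(t)$. The average $\bar\zeta_i$ of $\zeta_i(t)$ over $I_i$ lies in $X_i$. By Fact 2.1(a) and concavity, the revenue from $i$ is at most
$$\sum_{t\in I_i}R_i(\zeta_i(t))\le|I_i|R_i(\bar\zeta_i)\le|I_i|s_i(P_i)+\sum_{t\in I_i}\langle P_i,\zeta_i(t)\rangle.$$
Summing over $i$ and using $\sum_i\zeta_{ij}(t)\le1$ gives (7).

Discarded campaigns take $P_i=0$ and contribute nothing. A maximum of nonnegative numbers is at most their sum. We may therefore bound the right side of (7) separately for the rejected campaigns and for each class.

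**Rejected campaigns.** Linear programming duality for (2) gives $p_t\in\mathbb R^m_{\ge0}$ with
$$\|p_t\|_1+\sum_{i\in A_t}s_i(p_t)=W_t.\tag{8}$$

Let $i$ be rejected. Let $W_-$ and $W_+$ be the $\lceil n_i/3\rceil$-th smallest and the $\lceil n_i/3\rceil$-th largest values of $W_t$ on $O_i$. More than $n_i/3$ rounds of $O_i$ have $W_-\le W_t\le W_+$. If $W_+<mW_-$, these rounds would lie in at most two of the sets $E_c$, and $i$ would have been admitted. Hence $W_+\ge mW_-$.

Let $P_i$ be the average of $p_t$ over the $\lceil n_i/3\rceil$ rounds of $O_i$ with the smallest $W_t$. Since $\lceil n_i/3\rceil\ge|I_i|/9$, we have
$$|I_i|s_i(P_i)\le9\sum_{t\in I_i}s_i(p_t),\qquad P_{ij}\le W_-\le\frac{W_+}m\le\frac1m\,\mathrm{top}_{1/9}\big((W_t)_t;I_i\big).$$
By (8) and Lemma 6.1(b), the rejected campaigns contribute at most $9W+17W=26W$.

**Campaigns of class $c$.** Let $B_i'$ consist of the $\lceil n_i/2\rceil$ rounds of $B_i$ with the smallest $\theta(t)$. Let $P_i$ be the average of $\psi_{h(i)}(t)+\theta(t)\mathbf 1$ over $B_i'$. Since $|B_i'|\ge|I_i|/6$,
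$$|I_i|s_i(P_i)\le6\sum_{t\in B_i}s_i\big(\psi_{h(i)}(t)+\theta(t)\mathbf 1\big).\tag{9}$$
At least $n_i/2$ rounds of $B_i$ have $\theta(t)\ge\max_{B_i'}\theta$. So the average of $\theta$ over $B_i'$ is at most $\mathrm{top}_{1/6}(\theta;I_i)$.

Now fix $j$. Put $f:=\psi_{0j}$, $\lambda_0:=1/(12L)$ and $w:=\lfloor2^{h(i)}/(2L)\rfloor$. Let $t\in B_i$. Since $w\le n_i-1$, the rounds $t,\dots,t+w$ lie in $I_i$. Their number is $w+1\ge n_i/(4L)\ge\lambda_0|I_i|$. Lemma 6.4(c) therefore gives
$$\psi_{h(i),j}(t)\le2\min_{t\le t'\le t+w}f(t')+2m^{c-1}\le2\min\{f(t),\mathrm{top}_{\lambda_0}(f;I_i)\}+2m^{c-1}.$$
The average over $I_i$ of the last minimum equals
$$\lambda_0\,\mathrm{top}_{\lambda_0}(f;I_i)+\int_{\lambda_0}^1\mathrm{top}_\lambda(f;I_i)\,d\lambda,$$
and its average over $B_i'$ is at most six times this. Consequently, for every $t\in I_i$,
$$P_{ij}\le12\Big(\lambda_0M_{\lambda_0}f(t)+\int_{\lambda_0}^1M_\lambda f(t)\,d\lambda\Big)+M_{1/6}\theta(t)+2m^{c-1}.\tag{10}$$

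The right side of (10) does not depend on $i$. Sum it over $j$ and over the union of the class-$c$ windows, which has at most $35|E_c|$ rounds. Observe that
$$12\Big(\lambda_0\Big(\frac2{\lambda_0}-1\Big)+\int_{\lambda_0}^1\Big(\frac2\lambda-1\Big)d\lambda\Big)=12\Big(1+2\ln\frac1{\lambda_0}\Big)=\Gamma.$$
By Lemma 6.1(b), the sum is at most
$$\Gamma\sum_t\|\psi_0(t)\|_1+11m\sum_t\theta(t)+70\,m^c|E_c|.$$
Add (9) for all campaigns of the class, and apply Lemma 6.4(a) with $\Gamma\ge12$. The class contributes at most $\Gamma\cdot\mathrm{Book}_c+70\sum_{t\in E_c}W_t$. Summing over the classes and adding $26W$ proves the lemma. ∎

### 6.3 Proof of Theorem 4.2

The following schedule is also used for Theorem 4.4. Let $\mathcal I_h$ be the family of all intervals in $[T]$ whose length is one of $1,2,4,\dots,2^h$. For $s\in I\in\mathcal I_h$, let $\tau(I,s)$ be the endpoint of $I$ farther from $s$. For $I=\{s\}$, this is $s$ itself.

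**Lemma 6.5 (A schedule without conflicts).** *The pair $(s,\tau(I,s))$ determines $I$.*

*Proof.* If $|I|=2^r\ge2$, then $2^{r-1}\le|\tau(I,s)-s|<2^r$. So this distance determines the length of $I$. The sign of $\tau(I,s)-s$ shows which endpoint $\tau(I,s)$ is. ∎

**The instance.** Let $T=2^h$. The types are the strings $j\in[T]^{T+1}$, all equally likely. There are $2^{h(2^h+1)}$ of them. Draw a uniformly random string $\xi\in[T]^{T+1}$.

For each $I=[a,e]\in\mathcal I_h$ and each $\sigma\in[T]$, create a campaign with window $I$, constant value $T^a$, and audience
$$\{j:\ j_{\le a}=\xi_{\le a},\ \ j_{e+1}\ne\sigma\}.$$
Each type in the audience is its own group, and all groups must have equal shares. The campaigns revealed by round $t$ depend only on $\xi_{\le t}$.

**The optimum.** Serve only the campaigns with $\sigma=\xi_{e+1}$. Let $s(j)$ be the length of the longest common prefix of $j$ and $\xi$. Every type $j$ in the audience of such a campaign has $s(j)\in I$. Sell type $j$ to that campaign in round $\tau(I,s(j))$, at a price equal to its value.

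By Lemma 6.5 there are no conflicts. Each served campaign receives each type in its audience for exactly one round, so the mechanism is fair. The audience has probability $T^{-a}(1-1/T)$, so each served campaign pays $1-1/T$. Hence, for every $\xi$,
$$\mathrm{OPT}\ge\Big(1-\frac1T\Big)|\mathcal I_h|=\Big(1-\frac1T\Big)\big((h-1)T+h+2\big)\ge(h-1)T.$$

**Online mechanisms.** Put $p_t(j):=T^t\cdot\mathbb 1[j_{\le t}=\xi_{\le t}]$. Then $\langle p_t,\pi\rangle=1$, and $\mathbb E[p_e\mid\xi_{\le t}]=p_t$ for $t\le e$.

Consider a campaign $i$ with window $[a,e]$ and total coverage $q_i=\sum_tq_i(t)$. A fraction $T^{a-e}$ of its audience agrees with $\xi$ in the first $e$ letters. So for every $\xi$, $\gamma$-fairness gives
$$\gamma\langle p_e,q_i\rangle\ge T^a\|q_i\|_1.$$
The right side bounds the revenue from $i$.

The vector $q_i(t)$ depends only on $\xi_{\le t}$, so $\mathbb E_\xi\langle p_e,q_i(t)\rangle=\mathbb E_\xi\langle p_t,q_i(t)\rangle$. Since $\sum_iq_i(t)\le\pi$, the revenue averaged over $\xi$ is at most
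$$\gamma\sum_t\mathbb E_\xi\langle p_t,\pi\rangle=\gamma T.$$
Some $\xi$ therefore gives ratio at least $(h-1)/\gamma$. The largest admissible $h$ is $(1-o(1))\log_2\log_2m$. ∎

### 6.4 Proof of Theorem 4.3

**Supporting Lemmas.** The first lemma is the finite-support form of the characterization in [7].

**Lemma 6.6 (The static auction).** *There is a truthful auction, depending only on the campaigns in $A_t$, that has revenue $V_t$ and gives every $i\in A_t$ a coverage in $K_i$.*

*Proof.* Take an optimum of (1) and put $x_i=y_i/\mu$. Average $x$ over outcomes that have the same type and the same virtual values for the active campaigns. This preserves feasibility and the objective.

Dualize the constraints defining the cones $K_i$. This gives numbers $\alpha_{ij}$ such that, at each outcome $\omega$ of type $j$, the vector $x(\omega)$ maximizes $\sum_i(\phi_i(\omega)+\alpha_{ij})x_i$ subject to $x\ge0$ and $\sum_ix_i\le1$.

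If $x_i(\omega)>0$, then the shifted virtual value of $i$ is maximal and nonnegative. Any strict increase in $\phi_i$ then forces $x_i=1$. So $x$ is monotone, and Fact 2.1(b) applies. ∎

Fix $r>0$. Put $\lambda_0:=1/(k+r)$ and $\beta:=r/(k+r)$, so that $k\lambda_0+\beta=1$. Define the trimmed mean
$$\mathrm{tm}(f;I):=\frac1\beta\int_{\lambda_0}^{\lambda_0+\beta}\mathrm{top}_\lambda(f;I)\,d\lambda.$$

**Lemma 6.7 (Trimming preserves short sums).** *Suppose at most $k$ nonnegative functions $f_g$ satisfy $\sum_gf_g(t)\ge b$ for all $t\in I$. Then $\sum_g\mathrm{tm}(f_g;I)\ge b$.*

*Proof.* View the $f_g$ as step functions on $[0,1]$. For each $g$, remove a set of measure $\lambda_0$ on which $f_g$ is largest. What remains contains a set $H$ of measure $\beta$. The average of $f_g$ over $H$ is at most $\mathrm{tm}(f_g;I)$, and these averages sum to at least $b$. ∎

*Proof of Theorem 4.3.* By Lemma 6.6, Re-solve is fair and earns $\sum_tV_t$. Duality for (1) gives $p_t\in\mathbb R^\Omega_{\ge0}$ with $\langle p_t,\mu\rangle=V_t$ and
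$$\langle\phi_i,y\rangle\le\langle p_t,y\rangle\qquad\text{for all }i\in A_t\text{ and }y\in\widehat K_i.\tag{11}$$
Write $f_\omega(t):=p_t(\omega)$, and define
$$P_t(\omega):=\frac1\beta\int_{\lambda_0}^{\lambda_0+\beta}M_\lambda f_\omega(t)\,d\lambda.$$
Then $P_t(\omega)\ge\mathrm{tm}(f_\omega;I)$ whenever $t\in I$.

Take any fair mechanism. Let $y_{it}(\omega)$ be the probability that round $t$ has outcome $\omega$ and $i$ wins. Then $Y_i:=\sum_ty_{it}\in\widehat K_i$. By Fact 2.1(a), the revenue is at most $\sum_i\langle\phi_i,Y_i\rangle$.

Fix $i$, and let $b_g$ be the mass of $Y_i$ on group $g$. For each $g$ with $b_g>0$, choose any outcome $\omega_g$ whose type lies in $G_{ig}$. The vector that puts mass $b_g$ on each $\omega_g$ has the same group totals as $Y_i$, so it lies in $\widehat K_i$. By (11) and Lemma 6.7,
$$\sum_gb_g\phi_i(\omega_g)\le\sum_gb_g\,\mathrm{tm}(f_{\omega_g};I_i).$$
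Now draw each $\omega_g$ from its group in proportion to $Y_i$, and take expectations:
$$\langle\phi_i,Y_i\rangle\le\sum_\omega Y_i(\omega)\,\mathrm{tm}(f_\omega;I_i)\le\sum_{t\in I_i}\langle P_t,y_{it}\rangle.$$
Since $\sum_iy_{it}\le\mu$, Lemma 6.1(b) gives
$$\mathrm{OPT}\le\sum_t\langle P_t,\mu\rangle\le\frac1\beta\int_{\lambda_0}^{\lambda_0+\beta}\Big(\frac2\lambda-1\Big)d\lambda\cdot\sum_tV_t=\Big(2\Big(1+\frac kr\Big)\ln(1+r)-1\Big)\sum_tV_t.$$
Take the infimum over $r$. ∎

### 6.5 Proof of Theorem 4.4

The next lemma shows that unannounced departures remove the benefit of taking on debts.

**Lemma 6.8 (Random departures).** *Consider an instance in which each campaign $i$ has a constant value $v_i$. Suppose vectors $p_t\in[0,1]^m$ satisfy*
$$v_i\le\sum_g\ell_{ig}\min_{j\in G_{ig}}p_t(j)\qquad\text{for all }i\text{ and all }t\in I_i.\tag{12}$$
*Fix $\delta>0$ and a $\gamma$-fair online mechanism for unannounced end dates. Then there is an instance with the same types and groups, and at least the same $\mathrm{OPT}$, on which the mechanism earns at most $\gamma\sum_t\langle p_t,\pi\rangle+\delta$.*

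*Proof.* Let $N$ be a large integer. Replace each campaign $i$ by $N^T$ copies that start when $i$ does. After each round of $I_i$ other than the last, a uniformly random $1/N$ fraction of the remaining copies continue, and the rest end. All copies end after the last round of $I_i$. Some copy lasts for all of $I_i$, so $\mathrm{OPT}$ does not decrease.

Let $\kappa$ be a copy of $i$, with last round $e(\kappa)$ and total coverage $q_\kappa$. By (12) and $\gamma$-fairness, its expected payment is at most
$$v_i\|q_\kappa\|_1\le\gamma\langle p_{e(\kappa)},q_\kappa\rangle=\gamma\sum_{t\le e(\kappa)}\langle p_{e(\kappa)},q_\kappa(t)\rangle.$$

Sum over all copies. The terms with $t=e(\kappa)$ total at most $\gamma\sum_t\langle p_t,\pi\rangle$.

A term with $t<e(\kappa)$ is at most $\gamma\|q_\kappa(t)\|_1$, and it occurs only if $\kappa$ continues after round $t$. The departures before round $t$ determine $q_\kappa(t)$. Given them, $\kappa$ continues with probability at most $1/N$. So these terms total at most $\gamma T/N$ in expectation. Take $N\ge\gamma T/\delta$, and fix a realization of the departures whose revenue is at most the mean. ∎

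*Proof of Theorem 4.4(a).* Fix $\Lambda$. The types are the pairs $(E,\sigma)$, where $E\subseteq[T]$ is an interval of length at most $\Lambda$ and $\sigma\in\{1,2\}$. All types have the same probability $\pi_0$. Every campaign has an audience of two types and must give each a share of $\frac12$. There are two kinds of campaign.

1. For each $E$, one campaign has window $E$, audience $\{(E,1),(E,2)\}$ and value $1$.
2. For each $E$, each $F$ of length at most $\Lambda$ starting immediately after $E$, and each $\sigma$, one campaign has window $E\cup F$, audience $\{(E,\sigma),(F,3-\sigma)\}$ and value $\frac12$.

If $\sigma$ denotes gender, every constraint asks for gender parity. The prices $p_t(E,\sigma):=\mathbb 1[t\in E]$ satisfy (12), and
$$S:=\sum_t\langle p_t,\pi\rangle=2\pi_0\sum_E|E|\le\pi_0T\Lambda(\Lambda+1).$$

A mechanism that knows the instance can give each campaign of the first kind both of its types throughout its window. This earns $S$. It can also give each campaign of the second kind the type $(E,\sigma)$ in the last round of $F$, and the type $(F,3-\sigma)$ in the first round of $E$.

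There are no conflicts. A type $(E,\sigma)$ and a round outside $E$ determine the adjacent interval, and hence the campaign. Each campaign of the second kind pays $\pi_0$, and there are at least $2(T-2\Lambda)\Lambda^2$ of them. Thus
$$\frac{\mathrm{OPT}}S\ge1+\frac{2(T-2\Lambda)\Lambda}{T(\Lambda+1)}.$$
This tends to $3$ when $T=\Lambda^2\to\infty$. Lemma 6.8 completes the proof. ∎

*Proof of Theorem 4.4(b).* Let $h=\lfloor\log_2k\rfloor$ and $m=2^{h+1}-1$. The types are the residues modulo $m$, all equally likely. For each $I\in\mathcal I_h$, create a campaign with window $I$ and value $1/|I|$. It must give equal shares to the $|I|\le k$ types $\{s\bmod m:s\in I\}$.

The prices $p_t(j):=\mathbb 1[j\equiv t\bmod m]$ satisfy (12), and $\sum_t\langle p_t,\pi\rangle=T/m$.

For each $s\in I$, sell type $s\bmod m$ to campaign $I$ in round $\tau(I,s)$. Suppose two pairs $(I,s)$ and $(I',s')$ use the same type in the same round. Then $s\equiv s'\pmod m$ and $|s-s'|\le2(2^h-1)<m$. So $s=s'$, and Lemma 6.5 gives $I=I'$.

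The schedule is therefore feasible and fair, and each campaign pays $1/m$. Hence $\mathrm{OPT}\ge(h+1)(T-m)/m$. Apply Lemma 6.8 and let $T\to\infty$. ∎

## 7 Limitations and Future Work

We have not optimized the constant in Theorem 4.1. For any realistic number of types, Theorem 4.3 gives the better numerical guarantee. A mechanism with ratio $O(\log\log m)$ and a small constant would be valuable. We also do not know whether announced end dates allow a ratio of $O(\log\log k)$ when $m$ is unbounded. Without end dates, the leading term lies between $\log_2k$ and $2\ln k$.

The model assumes stationary traffic, one slot per round and no budgets. It treats distributions and windows as public, and it enforces fairness in expectation. Learning the distributions, and handling strategic reports of end dates, are natural next steps. Finally, our lower bounds use many campaigns with narrow audiences, and typical markets may lose much less.

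## 8 Conclusion

We determined, up to constant factors, the worst-case revenue cost of keeping audiences proportional when users are i.i.d. and campaigns arrive and leave adversarially. The cost can be bounded in terms of the number of user types alone. Without end dates it is $\Theta(\log m)$, and re-solving the static fair auction attains this order. With announced end dates, the platform can safely defer part of its obligations to each campaign, and the cost falls to $\Theta(\log\log m)$.

## References

[1] S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing*, 2014.

[2] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder and J. Naor. The online set cover problem. *STOC*, 2003.

[3] B. Awerbuch, Y. Azar and S. Plotkin. Throughput-competitive on-line routing. *FOCS*, 1993.

[4] S. Balseiro, C. Kroer and R. Kumar. Online resource allocation under horizon uncertainty. arXiv:2206.13606, 2022.

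[5] S. Balseiro, H. Lu and V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research*, 2023.

[6] N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 2009.

[7] L. E. Celis, A. Mehrotra and N. K. Vishnoi. Toward controlling discrimination in online ad auctions. *ICML*, 2019. arXiv:1901.10450.

[8] S. Chawla, J. Hartline, D. Malec and B. Sivan. Multi-parameter mechanism design and sequential posted pricing. *STOC*, 2010.

[9] S. Chawla and M. Jagadeesan. Individual fairness in advertising auctions through inverse proportionality. *ITCS*, 2022.

[10] E. F. Chiefari, F. E. Stradi, M. Castiglioni and A. Marchesi. Online resource allocation with general constraints. arXiv:2605.10519, 2026.

[11] E. Elkind. Designing and learning optimal finite support auctions. *SODA*, 2007.

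[12] P. Embrechts, H. Liu and R. Wang. Quantile-based risk sharing. *Operations Research*, 2018.

[13] L. Gelauff, A. Goel, K. Munagala and S. Yandamuri. Advertising for demographically fair outcomes. arXiv:2006.03983, 2020.

[14] A. Gupta and V. Nagarajan. Approximating sparse covering integer programs online. arXiv:1205.0175, 2012.

[15] T. Kesselheim, M. Molinaro, K. Patton and S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.

[16] A. Lambrecht and C. Tucker. Algorithmic bias? An empirical study of apparent gender-based discrimination in the display of STEM career ads. *Management Science*, 2019.

[17] I. Livni Navon, C. Peale, O. Reingold and J. H. Shen. Bidding strategies for proportional representation in advertisement campaigns. *FORC*, 2023.

[18] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

[19] M. Nasr and M. C. Tschantz. Bidding strategies with gender nondiscrimination constraints for online ad auctions. *Conference on Fairness, Accountability, and Transparency*, 2020.

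[20] M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[21] C. Phillips, C. Stein, E. Torng and J. Wein. Optimal time-critical scheduling via resource augmentation. *Algorithmica*, 2002.

[22] V. Vovk and R. Wang. Combining p-values via averaging. *Biometrika*, 2020.
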